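# The Complexity of Finding a Feasible Point of Inequality Constraints with Full-Rank Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of finding a point that satisfies $m\le n$ nonlinear inequalities in $n$ variables, when all singular values of the Jacobian lie in $[\sigma,\kappa\sigma]$ on the whole space. Let $\omega$ be the Kantorovich number of the starting point. For a single constraint, $n\ge3$ and $\kappa$ above a large absolute constant, the worst-case number of evaluations needed by the best randomized algorithm is $\kappa^{\Theta(n)}$. The lower bound already holds with $\log\omega=O(n\log^2\kappa)$, so no bound polynomial in $n$, $\kappa$ and $\log\omega$ exists. For $m=n$, with exponentially large $\kappa$ and $\omega$ allowed, the problem is equivalent to Sink-of-Verifiable-Line under randomized polynomial-time reductions, and needs $2^{\Omega(n)}$ evaluations even if the Jacobian determinant is constant. If $m=n$ and the determinant varies by a factor of at most $D$, a random trust-region algorithm needs $O(\kappa^2D^2n^3\log(2\kappa n))$ expected evaluations, independently of $\omega$.

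*Key words:* Inequality constraints; Full rank assumption; Evaluation complexity; Global inverse function theorem; Trust-region method.

## 1. Introduction

Every method for the problem

$$\min f(x)\quad\text{s.t.}\quad H(x)\le0, \tag{1.1}$$

where $H=(h_1,\dots,h_m)^T$ and $x\in R^n$, must at least find a feasible or nearly feasible point. We study the cost of this task when $m\le n$ and the matrix $A(x)=(\nabla h_1(x),\dots,\nabla h_m(x))$ has full rank everywhere.

Tong and Zhou [17] prove global convergence of a trust-region method for (1.1) under such an assumption. They require rank $m$ on an open convex set, for active and inactive constraints alike, and they bound the triangular factor of $A(x)$, its inverse and the second derivatives. Similar assumptions underlie the theory for equality constraints (see [7], [16]). If the assumption holds on $R^n$, feasible points exist and the constraint violation has no infeasible stationary point. For $m=n$ it implies that $H$ is a diffeomorphism, by Hadamard's theorem [8]. The question is whether it also makes feasible points easy to find.

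Let the singular values of $A(x)$ lie in $[\sigma,\kappa\sigma]$, let $L$ be a Lipschitz constant of $A$, and let $\beta$ bound the initial violation. The methods of [14] and [15] reach quadratic convergence after $O(1+\omega)$ iterations, where $\omega=L\beta/\sigma^2$. This is exponential in the number of digits of the data.

Earlier lower bounds do not exclude a bound polynomial in $n$ and $\log\omega$. The chain functions of [6], and those used for nonlinear systems in [18], spend one variable on each evaluation. The exponential bounds of [9] and [10] concern fixed points and local search with no rank condition. The book [11] relates inversion on a bounded domain to one-way functions, also with no global rank condition. The closest construction is the nonsmooth hidden channel of Kornowski and Shamir [12]. Its entrance is exponentially small in the number of evaluations, so after smoothing it gives a bound of order $\log\omega$ at most.

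This paper proves three results.

First, for $n-m\ge2$ and $\kappa$ above a large absolute constant, every randomized algorithm needs $\kappa^{(n-m-1)/21}$ evaluations on problems with $\log\omega=O((n-m)\log^2\kappa)$. Blind sampling needs $O((3\kappa)^n\log(2m))$. For one constraint, blind sampling is therefore optimal up to the constant in the exponent, even among methods that use derivatives of all orders. The construction joins exponentially many channels, with lengths chosen so that the gradient stays bounded above and below.

Second, for $m=n$, with exponentially large $\kappa$ and $\omega$ allowed, finding a feasible point is equivalent under randomized reductions to the Sink-of-Verifiable-Line problem of [2], [4]. It has no polynomial-time algorithm under the cryptographic assumptions of [4]. It also needs $2^{\Omega(n)}$ evaluations unconditionally. Both lower bounds hold when $\det A$ is constant. The reuse of variables in this construction is modeled on Bennett's pebbling argument [3].

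Third, for $m=n$ there is an algorithm whose cost is polynomial in $n$, $\kappa$ and the factor $D$ by which $|\det A|$ varies over a trust region. Its analysis uses the conductance method of [13]. The idea of carrying an isoperimetric inequality through a bi-Lipschitz map was used for sampling in [1]. By the first two results, the condition $m=n$ cannot be dropped, and $\kappa$ cannot be replaced by a power of $\log\kappa$.

Section 2 gives the assumptions and the bound for blind sampling. Sections 3 and 4 prove the first two results. The algorithm is stated in Section 5 and analyzed in Section 6. Section 7 records what remains open.

Norms without a subscript are $l_2$ norms, and $t_+=\max\{t,0\}$ componentwise. Constants in $O(\cdot)$ are absolute.

## 2. Feasibility conditions

We use the following assumptions, where $x_0$ is the starting point.

**AS.1** $m\le n$, and $H:R^n\to R^m$ is twice continuously differentiable.

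**AS.2** For every $x$, the singular values of $A(x)$ lie in $[\sigma,\kappa\sigma]$, where $\sigma>0$.

**AS.3** $\|A(x)-A(x')\|\le L\|x-x'\|$ for all $x,x'$, and $\|H(x_0)_+\|\le\beta$.

We put $\omega=L\beta/\sigma^2$. An *evaluation* at $x$ returns $H(x)$ and all derivatives of $H$ at $x$ that exist. An algorithm knows the constants above, may use random numbers and may evaluate anywhere. It *succeeds* when it evaluates a feasible point.

**Lemma 2.1.** *Let AS.1 and AS.2 hold. For all $x\in R^n$ and $b\in R^m$ there is $x^*$ with $H(x^*)=b$ and $\|x^*-x\|\le\|H(x)-b\|/\sigma$. If $m=n$, then $H$ is a diffeomorphism of $R^n$ and*

$$\sigma\|x-x'\|\le\|H(x)-H(x')\|\le\kappa\sigma\|x-x'\|. \tag{2.1}$$

*Proof.* Solve $\dot z=A(z)(A(z)^TA(z))^{-1}(b-H(x))$ with $z(0)=x$. The right side is $C^1$ and bounded by $\|b-H(x)\|/\sigma$. Since $H(z(t))$ has derivative $b-H(x)$, we may take $x^*=z(1)$. For $m=n$, Hadamard's theorem [8] says that a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Hence $x^*$ is unique and (2.1) follows. □

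If $x_0$ is infeasible, set

$$\gamma=\max_i h_i(x_0),\qquad b_i=\min\{h_i(x_0),0\}-\gamma. \tag{2.2}$$

Then $\|H(x_0)-b\|_\infty\le2\gamma$, and every $x$ with $\|H(x)-b\|_\infty\le\gamma$ is feasible.

**Proposition 2.1.** *Under AS.1 and AS.2, a feasible point can be found with $O((3\kappa)^n\log(2m))$ expected evaluations, using no derivatives.*

*Proof.* Let $r=\|H(x)-b\|$ at the current point. Sample uniformly from the ball of radius $3r/(2\sigma)$ about $x$. By Lemma 2.1 it contains a ball of radius $r/(2\kappa\sigma)$ on which $\|H-b\|\le r/2$. So each sample halves $r$ with probability at least $(3\kappa)^{-n}$. It suffices to halve $r$ a total of $\lceil\log_2(2\sqrt m)\rceil$ times. □

## 3. A single well-conditioned constraint

### 3.1. Construction

Let $n\ge3$ and $T\ge2$ be integers. Throughout this section $K$ exceeds a sufficiently large absolute constant, and $W=K^3$.

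Let $2^{\nu(i)}$ be the largest power of 2 dividing $i$, and put $\ell_i=W^{\nu(i)+1}$. Fix a unit vector $\bar u$ and unit vectors $u_1,\dots,u_T$ with $\|u_i-\bar u\|\le1/20$. Define

$$p_0=0,\quad t_0=0,\qquad p_i=p_{i-1}+\ell_iu_i,\quad t_i=t_{i-1}+\ell_i+2\qquad(1\le i<T).$$

For $i<T$ let $\rho_i(x)=\|x-p_i\|$ and $g_i=\nabla\rho_i$. Put $g_T=-u_T$ and

$$c_i=\rho_i-\ell_i\quad(1\le i<T),\qquad c_T(x)=-u_T^T(x-p_{T-1}).$$

Each $c_i$ is convex and 1-Lipschitz, has gradient $g_i$, vanishes at $p_{i-1}$, and satisfies $c_i(x)\ge-u_i^T(x-p_{i-1})$. For $1\le i\le T$ let

$$e_i=\rho_{i-1}+c_i\in[0,2\rho_{i-1}],\qquad a_i=\frac{(e_i-1)_+}{\rho_{i-1}}\in[0,2].$$

Here $a_i=0$ wherever $\rho_{i-1}\le1/2$, including at $p_{i-1}$. Finally define

$$\varphi_0=\rho_0,\qquad \varphi_i=c_i-t_{i-1}-2+Ka_i^2\rho_{i-1},\qquad \varphi=\min_{0\le i\le T}\varphi_i. \tag{3.1}$$

The function $\varphi_i$ cuts a narrow channel that starts at $p_{i-1}$ and descends in the direction $u_i$. The last channel runs to infinity.

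For $1\le i<T$ we have $\varphi_i=\rho_i-t_i+Ka_i^2\rho_{i-1}$ and $e_i\le2\rho_i$. Consequently

$$\varphi_i\ge\rho_i-t_i,\qquad\text{and}\qquad \varphi_i\le\rho_i-t_i+8K\rho_i^2/\ell_i\ \text{ if }\rho_i\le\ell_i/2. \tag{3.2}$$

The first inequality also holds for $i=0$.

For $i\ge1$ the function $\varphi_i$ is $C^1$ except at $p_i$ (with no exception for $i=T$), and

$$\nabla\varphi_i=(1+2Ka_i)g_i+Ka_i(2-a_i)g_{i-1}. \tag{3.3}$$

The first coefficient exceeds the second by $1+Ka_i^2$. Hence $1\le\|\nabla\varphi_i\|\le5K$.

We call $i$ *active* at $x$ if $\varphi_i(x)\le\varphi(x)+1$.

### 3.2. Intermediate results

**Lemma 3.1.** *For $0\le k<T$ and all $x$, we have $\varphi(x)\le-t_k+23\sqrt K\,\rho_k(x)$.*

*Proof.* Put $\rho=\rho_k(x)$. Form the list $k=k_0>k_1>\dots>0$ by $k_{r+1}=k_r-2^{\nu(k_r)}$. If $\nu=\nu(k_r)$, then $k_{r+1}$ is a multiple of $2^{\nu+1}$ and $k-k_{r+1}<2^{\nu+1}$. Therefore

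$$t_k-t_{k_{r+1}}\le\sum_{s=0}^{\nu}2^{\nu-s}(W^{s+1}+2)\le2\ell_{k_r}. \tag{3.4}$$

Let $j$ be the first member of the list with $j=0$ or $\ell_j\ge\sqrt K\rho$, and put $\delta=t_k-t_j$. Then $\rho_j(x)\le\rho+\delta$, and (3.4) gives $\delta\le2\sqrt K\rho$.

If $j=0$, then $\varphi_0(x)+t_k\le\rho+2\delta$, which is enough. If $j>0$, then (3.4) also gives $\delta\le2\ell_j/W$, so $\rho_j(x)\le\ell_j/2$. By (3.2),

$$\varphi_j(x)+t_k\le\rho+2\delta+\frac{16K(\rho^2+\delta^2)}{\ell_j}\le\rho+3\delta+16\sqrt K\rho\le23\sqrt K\rho.\qquad□$$

**Lemma 3.2.** *Put $\epsilon=4K^{-1/8}$.*

(i) *If $k<T$ is active at $x$, then $\rho_k(x)>1/2$.*

(ii) *If $i\ge1$ is active at $x$ and $\rho_{i-1}(x)\ge K$, then $\|g_{i-1}(x)-u_i\|\le\epsilon$.*

(iii) *If $k<T$ and $0<\rho_k(x)\le K$, then no $j<k$ is active at $x$, and $\|\nabla\varphi_k(x)-g_k(x)\|\le16/K$.*

*Proof.* (i) If $\rho_k\le1/2$, then $a_{k+1}=0$. So $\varphi_{k+1}\le\rho_k-t_k-2\le\varphi_k-2$.

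(ii) Write $\rho=\rho_{i-1}(x)$. Since $c_i\ge-\rho$, Lemma 3.1 with $k=i-1$ gives $Ka_i^2\rho\le23\sqrt K\rho+\rho+3$. Hence $a_i\le5K^{-1/4}$, and

$$\tfrac12\|g_{i-1}-u_i\|^2=1-u_i^Tg_{i-1}\le e_i/\rho\le a_i+1/\rho\le6K^{-1/4}.$$

(iii) The case $k=0$ is trivial. For $k\ge1$, (3.2) gives $\varphi_k\le-t_k+K+8$, while $\varphi_j\ge-t_k+W$ for $j<k$. Moreover $a_k\le2K/(W/2)=4/K^2$. By (3.3), $\|\nabla\varphi_k-g_k\|\le4Ka_k\le16/K$. □

The next lemma shows that no stationary point appears where channels meet.

**Lemma 3.3.** *For every $x$ there is $d$ with $\|d\|\le2$ such that $d^T\nabla\varphi_j(x)\ge1/2$ for all active $j$.*

*Proof.* These gradients exist by Lemma 3.2(i). If only one index is active, take its normalized gradient.

Otherwise let $i$ be the largest active index, and let $j<i$ be any other active index. Write $\rho=\rho_{i-1}(x)$, $a=a_i(x)$ and $g=g_{i-1}(x)$. By (3.2) and the triangle inequality, $\varphi_j(x)\ge\rho-t_{i-1}$. Since $\varphi_j(x)\le\varphi_i(x)+1$,

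$$Ka^2\rho\ge2\rho-e_i+1\ge\max\{1,(2-a)\rho\}.$$

Thus $\rho>0$ and $Ka^2\ge1$.

Let $w=\nabla e_i(x)=g+g_i$ and $\mu=\|w\|\le2$. The function $e_i$ is convex and vanishes at $p_{i-1}$, so

$$\mu^2/2=w^Tg\ge e_i/\rho\ge a.$$

In particular $\mu\ge\sqrt a$ and $\mu\ge a$. Take $d=g+w/\mu$. Then

$$d^Tg=1+\mu/2,\qquad d^Tw=\mu(1+\mu/2),\qquad d^Tg_i\ge-1.$$

Formula (3.3) reads $\nabla\varphi_i=g_i+2Kaw-Ka^2g$. It follows that

$$d^T\nabla\varphi_i\ge-1+Ka(1+\mu/2)(2\mu-a)\ge-1+Ka^{3/2}\ge-1+K^{1/4}\ge1/2.$$

It remains to treat $j$.

Case (i), $\rho\le K$. By Lemma 3.2(iii), $j=i-1$ and $d^T\nabla\varphi_j\ge1-32/K\ge1/2$.

Case (ii), $\rho>K$. The unit vectors within $1/8$ of $\bar u$ generate a convex circular cone. It contains every $u_k$, and it contains $g$ by Lemma 3.2(ii). For $k\le i-1$ the vector $x-p_k$ is a nonzero nonnegative combination of these vectors. So $\|g_k-g\|\le1/4$ and $d^Tg_k\ge1/2$. Now (3.3), or $\nabla\varphi_0=g_0$, gives $d^T\nabla\varphi_j\ge1/2$. □

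Let $\psi$ be a smooth probability density supported in the ball of radius $K^{-2}$, with $\int\|\nabla\psi\|\le2nK^2$. One is obtained by convolving the uniform density on the ball of half that radius with a smooth density on that smaller ball. Define

$$h=\varphi*\psi+t_{T-1}+1.$$

Let $h^{(k)}$ be defined in the same way with $\min_{j\le k}\varphi_j$ in place of $\varphi$. Among the directions, it depends only on $u_1,\dots,u_k$.

**Lemma 3.4.** *The function $h$ is $C^\infty$, and*

$$1/8\le\|\nabla h\|\le5K,\qquad\|\nabla^2h\|\le10nK^3,\qquad h(0)\le t_{T-1}+2.$$

*If $k<T$ and no index greater than $k$ is active at $x$, then $h=h^{(k)}$ near $x$ and $h(x)>0$.*

*Proof.* The upper bounds hold because $\varphi$ is $5K$-Lipschitz and $\varphi(0)\le0$.

If $\|x'-x\|\le2K^{-2}$, every index attaining the minimum in (3.1) at $x'$ is active at $x$. This proves the last assertion, since $\varphi_j\ge-t_{T-1}$ for $j<T$.

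For almost every such $x'$, we have $\nabla\varphi(x')=\nabla\varphi_j(x')$ with $j$ active at $x$. On this ball $\nabla\varphi_j$ is $O(K)$-Lipschitz. This follows from (3.3), Lemma 3.2(i), and the facts that $a_j$ is 8-Lipschitz and vanishes where $\rho_{j-1}\le1/2$. With $d$ from Lemma 3.3 we obtain

$$d^T\nabla\varphi(x')\ge1/2-O(1/K)\ge1/4.$$

Averaging gives $d^T\nabla h(x)\ge1/4$, and so $\|\nabla h(x)\|\ge1/8$. □

### 3.3. Lower bound

**Theorem 3.1.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $m\ge1$ and $n-m\ge2$. There are $\sigma,L,\beta$ with $\log\omega=O((n-m)\log^2\kappa)$ such that every randomized algorithm making fewer than*

$$\kappa^{(n-m-1)/21}$$

*evaluations succeeds with probability at most $1/10$ on some $C^\infty$ map $H$ satisfying AS.1–AS.3.*

*Proof.* First let $m=1$. Take $K=\kappa/40$, $T=\lceil K^{(n-2)/20}\rceil$, $x_0=0$ and $H=h$. Lemma 3.4 gives AS.1–AS.3 with $\sigma=1/8$. Since $t_{T-1}\le T(W^{1+\log_2T}+2)$, we have $\log\omega=O(n\log^2\kappa)$.

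Choose
$$u_i=\sqrt{1-25^{-2}}\,\bar u+\xi_i/25,$$
with $\xi_i$ independent and uniform on the unit sphere of $\bar u^\perp$. A ball of radius $s<1$ contains at most a fraction $s^{n-2}$ of this sphere. Hence, for every fixed $z$,

$$\Pr(\|u_i-z\|\le\epsilon)\le(25\epsilon)^{n-2}\le K^{-(n-2)/9}. \tag{3.5}$$

Fix the random numbers of the algorithm. Consider the modified run in which the $k$th evaluation point $x^{(k)}$ is answered from $h^{(k)}$. Then $x^{(k)}$ depends only on $u_1,\dots,u_{k-1}$.

Suppose that some $j>k$ is active at $x^{(k)}$. If $\rho_{j-1}(x^{(k)})\ge K$, Lemma 3.2(ii) gives $\|u_j-g_{j-1}(x^{(k)})\|\le\epsilon$. Otherwise

$$\|u_{j-1}-(x^{(k)}-p_{j-2})/\ell_{j-1}\|\le K/W\le\epsilon.$$

In both cases some $u_l$ lies within $\epsilon$ of a vector determined by $u_1,\dots,u_{l-1}$. By (3.5), the probability that this happens for some $1\le k<j\le T$ is at most $T^2K^{-(n-2)/9}\le1/10$.

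Outside this event, Lemma 3.4 shows by induction that the first $T-1$ evaluations of the true run coincide with those of the modified run, and that all these points are infeasible. Averaging over the random numbers gives one choice of directions for which the success probability is at most $1/10$. Finally $T\ge\kappa^{(n-2)/21}$.

For general $m$, use this constraint in the first $n-m+1$ variables. For each remaining variable $y$, add the constraint $y/8-1\le0$. □

**Remark 3.1.** For $m=1$, $n\ge3$ and $\kappa\ge\kappa_0$, Theorem 3.1 and Proposition 2.1 give the complexity $\kappa^{\Theta(n)}$. Adding 1 to every constraint shows that reaching violation at most 1 is equally hard. So the bound also applies to methods that stop at approximate KKT points, such as that of [17].

## 4. Square systems

An instance of *Sink-of-Verifiable-Line* (SVL) [2], [4] describes a sequence of labels $v_0,\dots,v_T\in\{1,\dots,B\}$. The input consists of $v_0$, $T$ and $B$ in binary, and circuits $S$ and $V$. It is promised that $S(i,v_i)=v_{i+1}$, and that $V(i,v)=1$ exactly when $v=v_i$. The task is to find $v_T$. By repeating the last label we may assume $T=2^q$ with $q\ge1$.

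### 4.1. Construction

Fix $C^2$ piecewise polynomials $\alpha,\zeta,\theta,\chi:R\to[0,1]$, with rational coefficients and breakpoints, such that:

- $\alpha(0)=0$, and $\alpha(\lambda)=1$ for $\lambda\ge1/4$;
- $\zeta(\lambda)=0$ for $\lambda\le1/2$, and $\zeta(1)=1$;
- $\theta(s)=1$ for $|s|\le1/8$ and for $|s|\ge3/8$, and $\theta=0$ near $\pm1/4$;
- $\chi(s)=1$ for $|s|\le1/16$, and $\chi(s)=0$ for $|s|\ge1/8$.

For $\lambda\in[0,1]$ and $i+2^k\le T$ we define maps $F_k^{\lambda,i}:R^k\to R^k$. The map for $k=0$ is trivial. To define the map of level $k+1$ at $(z,r)\in R^k\times R$, put $w=v_{i+2^k}$ and

$$\lambda'=\alpha(\lambda)\theta(r-w),\qquad i'=\begin{cases}i+2^k,&|r-w|\le1/4,\\ i,&\text{otherwise.}\end{cases}$$

Then set

$$y=F_k^{\lambda',i'}(z),\qquad F_{k+1}^{\lambda,i}(z,r)=\Big(y,\ r-\zeta(\lambda)\,w\prod_{l=1}^k\chi(4^ky_l)\Big). \tag{4.1}$$

Thus $z$ works on the first half of a stretch of the sequence unless $r$ holds the middle label. In that case it works on the second half.

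### 4.2. Intermediate results

Write $E=q+\log_2B$ and $\Psi_k(\lambda,z)=F_k^{\lambda,i}(z)-z$.

**Lemma 4.1.** *The map $F_k^{\lambda,i}(z)$ is $C^2$ in $(\lambda,z)$, and its Jacobian determinant in $z$ is 1. We have $\|\Psi_k\|_\infty\le B$, and the first and second derivatives of $\Psi_k$ are bounded by $2^{O(kE)}$. Where $|z_l|>B+1$, the map $\Psi_k$ is locally independent of $z_l$.*

*Proof.* By induction, $F_k^{0,i}$ is the identity for every $i$. The index $i'$ changes only where $\lambda'$ vanishes on a neighborhood. Hence (4.1) is $C^2$.

The map (4.1) is the composition of $(z,r)\mapsto(y,r)$ and a shear. Both have determinant 1.

Let $P_k,Q_k\ge1$ bound the first and second derivatives at level $k$. The chain rule gives

$$P_{k+1}\le2^{O(E)}P_k,\qquad Q_{k+1}\le2^{O(E)}(Q_k+P_k^2),$$

and the stated bounds follow.

Each coordinate is displaced by at most $B$. The variable $z_l$ enters $\Psi_k$ only through $\theta(z_l-w)$ and through factors $\chi(4^jy_l)$. For $|z_l|>B+1$ these are locally equal to 1 and 0 respectively. □

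**Lemma 4.2.** *If $k\ge1$ and $\|F_k^{1,i}(z)\|_\infty\le4^{-k}/4$, then $|z_1-v_{i+2^k-1}|\le1/16$.*

*Proof.* Suppose that $\|F_{k+1}^{1,i}(z,r)\|_\infty\le4^{-k}/16$, where $k\ge0$. Then the product in (4.1) is 1, so $|r-w|\le1/16$. For $k=0$ this is the assertion. For $k\ge1$ we obtain $\lambda'=1$ and $i'=i+2^k$, and the induction hypothesis applies to $y$. □

**Lemma 4.3.** *Given $v_i$, the formula for $F_k^{\lambda,i}$ near a given $(\lambda,z)$ can be determined with at most $2k$ calls to $S$ and $V$. Its value can be computed with error $2^{-p}$ in time polynomial in $p$ and the lengths of the instance and the argument.*

*Proof.* Consider (4.1). Test the integer nearest to $r$ with $V(i+2^k,\cdot)$. If the test succeeds, we know $w$ and $v_{i'}$, and one recursive call is enough.

If the test fails, then $\theta(r-w)=1$ and $i'=i$ near the point. We compute $y$ by one recursive call. At least one of the following cases holds.

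Case (i), $\lambda<1/2$ or $\|y\|_\infty>4^{-k}/8$. The term containing $w$ in (4.1) vanishes near the point.

Case (ii), $\lambda\ge1/4$ and $\|y\|_\infty\le4^{-k}/4$. Then $\lambda'=1$. The label $v_{i+2^k-1}$ is given by Lemma 4.2, or equals $v_i$ if $k=0$. One call to $S$ gives $w$.

All decisions tolerate rounding errors. The two cases overlap, the failed test needs only $|r-w|>3/8$, and the choice of $i'$ is irrelevant near $|r-w|=1/4$. Each level enlarges errors by a factor of at most $2^{O(E)}$. Hence $p+O(kE)$ digits after the binary point suffice. □

We now pass to inequalities. Let $n=q+1$ and $\eta=4^{-q}/(4q)$. For $(z,s)\in R^q\times R$ put

$$\Lambda=\sqrt{1+s^2},\qquad Y=\Lambda\,F_q^{1,0}(z/\Lambda),$$

$$h_l=-Y_l-\eta s\quad(1\le l\le q),\qquad h_n=\sum_{l=1}^qY_l-\eta s. \tag{4.2}$$

**Lemma 4.4.** *The map (4.2) has $|\det A|\equiv n\eta$. With $x_0=0$ it satisfies AS.1–AS.3, and $1/\sigma$, $\kappa$, $L$, $\|H(0)\|$ are at most $2^{O(q^2E)}$. Every feasible point yields $v_T$ with one call to $S$.*

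*Proof.* The map $(z,s)\mapsto(Y,s)$ has determinant 1. The linear map $(Y,s)\mapsto H$ has determinant $\pm n\eta$.

We have $Y=z+\Lambda\Psi_q(1,Z)$ with $Z=z/\Lambda$. In the first and second derivatives of $Y$, a factor $Z_l$ occurs only together with a derivative of $\Psi_q$ with respect to $Z_l$. By Lemma 4.1 such a term vanishes unless $|Z_l|\le B+1$. Hence $\|A\|$ and $L$ are at most $2^{O(qE)}$. The smallest singular value of $A$ is at least $n\eta/\|A\|^{n-1}$. Also $\|H(0)\|\le2qB$.

At a feasible point, adding the constraints gives $s\ge0$. Then $-\eta s\le Y_l\le q\eta s$ for all $l$, so $\|Y/\Lambda\|_\infty\le4^{-q}/4$. By Lemma 4.2, rounding $Z_1$ gives $v_{T-1}$. □

### 4.3. Complexity of square systems

**Theorem 4.1.** *Let $m=n\ge2$. There are $\sigma,\kappa,L,\beta$ with $\kappa,\omega\le2^{O(n^3)}$ such that every randomized algorithm making fewer than $2^n/(8n)$ evaluations succeeds with probability at most $1/10$ on some $H$ that satisfies AS.1–AS.3 and has constant $\det A$.*

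*Proof.* Let $T=2^{n-1}$ and $B=16T$. Choose $v_1,\dots,v_T$ independently and uniformly. Regard $S$ and $V$ as oracles that return 0 on a wrong label.

Call a query $(i,v)$ with $i\ge1$ *lucky* if $v=v_i$ although $S$ has not yet returned $v_i$. Until the first lucky query, the run agrees with the run in which all queries about unreturned labels are answered by 0. In that run an unreturned label is independent of the history. So a lucky query occurs among the first $T$ with probability at most $T/B=1/16$. Without one, the labels are returned in order, and $S$ cannot return $v_T$ in fewer than $T$ calls.

By Lemmas 4.3 and 4.4, success on (4.2) within $N<2^n/(8n)$ evaluations makes $S$ return $v_T$ within $2qN+1<T$ calls. Averaging over the labels completes the proof. □

We call a square system *explicit of size $k$* if the following hold:

- $n\le k$ and $x_0=0$;
- powers of two $\sigma,\kappa,L$ are given, with $L\ge1$, for which AS.1–AS.3 are promised;
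- $\sigma$, $1/\sigma$, $\kappa$, $L$ and $\|H(0)\|$ are at most $2^k$;
- a program of length at most $k$ is given that computes $H(x)$ at rational $x$ with error $2^{-p}$, in time bounded by a fixed polynomial in $k$, $p$ and the length of $x$.

**Theorem 4.2.** *SVL reduces in polynomial time to finding a feasible point of an explicit square system with constant $\det A$. Conversely, finding a feasible point of any explicit square system reduces to SVL in randomized polynomial time.*

*Proof.* The first assertion follows from Lemmas 4.3 and 4.4.

For the converse, let $b=-(1,\dots,1)^T$ and $\delta=\min\{\sigma/(8\kappa L),1/(2\kappa\sigma)\}$. Put

$$y^i=(1-i/T)H(0)+(i/T)b,\qquad z^i=H^{-1}(y^i).$$

By (2.1) we can choose $T=2^{O(k)}$ so that $\|z^{i+1}-z^i\|\le\delta$.

If $\|x-z^i\|\le\sigma/(2L)$, a Newton step for $H(x)=y^i$ leaves an error of at most $L\|x-z^i\|^2/(2\sigma)\le\|x-z^i\|/4$. All constants are $2^{O(k)}$, so finite differences and polynomially many digits reproduce this step to any accuracy $2^{-p}$. From such an $x$ we can therefore compute $z^i$ to that accuracy in polynomial time.

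Take a grid of cubes of side $\tau=2^{-O(k)}$ with $\tau\sqrt n\le\delta$. Shift it at random, using $O(k)$ bits in each coordinate. With probability at least $9/10$, no $z^i$ lies within $\tau/(100n(T+1))$ of a face. Assume this event. The cube containing $z^i$ can then be read from an approximation of $z^i$. Let $v_i$ be the number of this cube, which has $O(nk)$ bits.

To compute $V(i,v)$, let $c$ be the center of cube $v$, and estimate $\|H(c)-y^i\|$ with error at most $\sigma^2/(16L)$. Reject if the estimate exceeds $\sigma^2/(4L)$. The correct cube is never rejected here, since $\kappa\sigma\delta\le\sigma^2/(8L)$. For any cube that passes, (2.1) gives $\|c-z^i\|\le\sigma/(2L)$. We then compute $z^i$ and check whether it lies in cube $v$.

To compute $S(i,v_i)$, start Newton's method at the center of $v_i$, which is within $2\delta$ of $z^{i+1}$.

Finally, the center $c$ of $v_T$ satisfies $\|H(c)-b\|\le1/2$, so it is feasible. □

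**Remark 4.1.** It is proved in [4] that SVL has no randomized polynomial-time algorithm if indistinguishability obfuscation and one-way functions exist with subexponential security. Under these assumptions, the same holds for explicit square systems.

## 5. Statement of algorithm

From now on $m=n$. The algorithm draws its trial step at random from a trust region and accepts it by the Metropolis rule. For a target $b$ it uses the merit function

$$\Phi(x)=\frac{\|H(x)-b\|_1}{\tau}-\ln|\det A(x)|. \tag{5.1}$$

The last term can be read from the diagonal of the triangular factor in a QR factorization of $A(x)$.

**Algorithm 5.1.**

**Step 0.** Given $x_0$, $b$ and $\gamma>0$ with $\|H(x_0)-b\|_\infty\le2\gamma$, set
$$\tau=\frac{\gamma}{\ln(4n)},\qquad\Delta=\frac{\tau}{\kappa\sigma\sqrt n}.$$
Draw $x_1$ uniformly from $\{x:\|x-x_0\|\le\Delta\}$, and set $k:=1$.

**Step 1.** If $\|H(x_k)-b\|_\infty\le\gamma$, stop.

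**Step 2.** Draw $d_k$ uniformly from $\{d:\|d\|\le\Delta\}$.

**Step 3.** Compute $ared_k=\Phi(x_k)-\Phi(x_k+d_k)$.

**Step 4.** With probability $\frac12\min\{1,\exp(ared_k)\}$, set $x_{k+1}:=x_k+d_k$. Otherwise set $x_{k+1}:=x_k$. Set $k:=k+1$ and go to Step 1.

**Remark 5.1.** With the choice (2.2), the final point is feasible. If $\det A$ is known to be constant, no derivatives are needed.

## 6. Global convergence

### 6.1. Assumptions

We assume AS.1 and AS.2 with $m=n$, together with the following condition. AS.3 is not used.

**AS.4** There is $D\ge1$ such that $|\det A(x)|\le D|\det A(x')|$ whenever $\|x-x'\|\le\Delta$.

We need two published results.

(a) ([5]) Let $\mu$ have density $(2\tau)^{-n}e^{-\|y\|_1/\tau}$. The Euclidean boundary measure of any Borel set $U$ is at least $\min\{\mu(U),1-\mu(U)\}/(2\sqrt6\,\tau)$.

(b) ([13]) Let $P$ be a Markov kernel that is reversible for an atomless probability measure $\pi$ and stays in place with probability at least $1/2$. Its conductance is
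$$c=\inf_{0<\pi(U)\le1/2}\frac1{\pi(U)}\int_UP(x,U^c)\,d\pi.$$
If the initial law is at most $M\pi$, then after $N$ steps the total variation distance from $\pi$ is at most $\sqrt M(1-c^2/2)^N$.

### 6.2. Intermediate results

Let $\pi$ have density $(2\tau)^{-n}e^{-\Phi}$. By Lemma 2.1 and a change of variables, the image of $\pi$ under $H-b$ is $\mu$. Steps 2–4 define a kernel $P$ that is reversible for $\pi$ and stays in place with probability at least $1/2$.

**Lemma 6.1.** *Let the Borel sets $U_1,U_2,U_3$ partition $R^n$, with $\operatorname{dist}(U_1,U_2)\ge\delta$. Then*

$$\pi(U_3)\ge\frac{\sigma\delta}{5\tau}\min\{\pi(U_1),\pi(U_2)\}.$$

*Proof.* By (2.1), the images of $U_1$ and $U_2$ under $H-b$ are at least $\sigma\delta$ apart. For $0<t<\sigma\delta$, the closed $t$-neighborhood of the first image has $\mu$-measure between $\pi(U_1)$ and $1-\pi(U_2)$. Apply (a) to these neighborhoods and integrate over $t$. □

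**Lemma 6.2.** *The conductance of $P$ is at least $1/(960\kappa nD)$.*

*Proof.* Over a trial step, the first term of (5.1) changes by at most $\sqrt n\,\kappa\sigma\Delta/\tau=1$. By AS.4, every trial step is accepted with probability at least $1/(2eD)$.

Put $\delta=\Delta/(2\sqrt n)$. The volume of the unit ball of $R^{n-1}$ is at most $\sqrt n$ times that of the unit ball of $R^n$. Hence two trust regions whose centers are within $\delta$ share at least half of their volume. With $p=1/(24D)$, it follows that for every Borel set $U$,

$$P(x,U^c)+P(x',U)\ge\frac1{4eD}>2p\qquad\text{if }\|x-x'\|\le\delta. \tag{6.1}$$

Let $0<\pi(U)\le1/2$, and put

$$Q=\int_UP(x,U^c)\,d\pi=\int_{U^c}P(x,U)\,d\pi.$$

Define $U_1=\{x\in U:P(x,U^c)<p\}$ and $U_2=\{x\in U^c:P(x,U)<p\}$, and let $U_3$ be the rest of $R^n$.

If $\pi(U_1)\le\pi(U)/2$ or $\pi(U_2)\le\pi(U^c)/2$, then $Q\ge p\,\pi(U)/2$. Otherwise Lemma 6.1 applies by (6.1). Since $\sigma\delta/\tau=1/(2\kappa n)$,

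$$Q\ge\frac p2\,\pi(U_3)\ge\frac p2\cdot\frac1{10\kappa n}\cdot\frac{\pi(U)}2=\frac{\pi(U)}{960\kappa nD}.\qquad□$$

### 6.3. Complexity of the algorithm

**Theorem 6.1.** *Let $m=n$, and let AS.1, AS.2 and AS.4 hold. With probability at least $1/2$, Algorithm 5.1 stops within*

$$N=O\big(\kappa^2D^2n^3\log(2\kappa n)\big)$$

*iterations. If it uses (2.2) and is restarted from $x_0$ after every $N$ iterations, it finds a feasible point with $O(N)$ expected evaluations.*

*Proof.* Consider the iteration without Step 1. On the ball of radius $\Delta$ about $x_0$ we have

$$\|H-b\|_1/\tau\le2n\ln(4n)+1,\qquad|\det A|\ge\sigma^n.$$

This ball contains a cube of side $2\Delta/\sqrt n$. Therefore the law of $x_1$ is at most $M\pi$, where

$$M=e\,(4n)^{2n}\Big(\frac{\tau\sqrt n}{\sigma\Delta}\Big)^n=e\,(4n)^{2n}(\kappa n)^n.$$

By (b) and Lemma 6.2, the law of the iterate is within $1/4$ of $\pi$ after $O(\kappa^2n^2D^2\ln M)$ steps. Moreover

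$$\pi\big(\|H-b\|_\infty>\gamma\big)=\mu\big(\|y\|_\infty>\gamma\big)\le ne^{-\gamma/\tau}=1/4.$$

So that iterate passes the test in Step 1 with probability at least $1/2$. The last assertion follows from Remark 5.1. □

**Remark 6.1.** If $\gamma$ is halved, then $\Delta$ decreases and AS.4 remains valid. Repeating the algorithm from its final point therefore gives $\|H(x)-b\|_\infty\le\varepsilon$ with $O(N\log(2\gamma/\varepsilon))$ expected evaluations, for any $0<\varepsilon\le\gamma$.

## 7. Final remarks

In Theorem 3.1 the quantity $\sqrt{\det(A^TA)}$ varies by a factor of at most $\kappa$ on all of $R^n$. So Theorem 6.1 does not extend to general $m<n$. In Theorem 4.1 we have $D=1$. So the dependence on $\kappa$ in Theorem 6.1 cannot be made polylogarithmic, even at the price of a power of $\log\omega$.

We have not determined whether the dependence on $D$ is necessary. For square systems AS.2 alone gives only $D\le\kappa^n$, and we leave open whether a bound polynomial in $n$, $\kappa$ and $\log\omega$ exists for them. Also, the constant $\kappa_0$ produced by our proof is very large, and Theorem 3.1 says nothing about $\kappa$ close to 1.
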